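# Triple-CompSGD: Two Comparisons per Sample Are Exponentially Better than One under Skewed Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparison-based methods minimize an average loss by asking random decision makers which of two points they prefer. Majority voting solves this problem when the noise is symmetric and unimodal. We determine what is possible without that assumption, for non-convex $(L_0,L_1)$-smooth objectives on $\mathbb R^d$ and Lipschitz noise of level $\sigma$ with bounded $\kappa$-th moment, $\kappa\in(1,2]$.

No method can guarantee a gradient norm $\varepsilon\le\sigma/30$. Above a constant multiple of this floor, the cost depends on how many comparisons each decision maker answers. With one, every algorithm needs $\exp(\Omega(\sqrt d\,(\sigma/\varepsilon)^{\kappa+1}))$ calls, and this exponent is tight. With two, our method needs only $\tilde O(d+d^2\sigma^2/\varepsilon^2)$ calls per gradient step, which is optimal up to logarithms even for Gaussian noise. Near the floor, the second comparison reduces the cost from $e^{\Theta(\sqrt d)}$ to $\tilde\Theta(d^2)$.

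## 1 Introduction

A comparison reveals which option a person prefers, but not by how much. In a skewed population, a small and nearly indifferent minority can therefore cancel the votes of everybody else. This is easy in high dimension, because along a typical direction the others are split almost evenly. We quantify this obstacle and remove it by asking each person one more question. The model is given in §1.1, earlier results in §1.2, and our results in §1.3.

### 1.1 Problem statement

We look for a point with small gradient norm in the non-convex problem
$$\min_{x\in\mathbb R^d}f(x):=\mathbb E_\xi[f(x,\xi)],$$
where $\xi$ is a decision maker or a data sample. Let $\phi(x,y,\xi)=\operatorname{sign}(f(y,\xi)-f(x,\xi))$, with $\operatorname{sign}(0)=0$.

**Oracles.** In each call the algorithm submits points, and then a fresh $\xi$ is drawn and used once.

- The *pair oracle* takes $x,y$ and returns $\phi(x,y,\xi)$.
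- The *triple oracle* takes $x,y,y'$ and returns $\phi(x,y,\xi)$ and $\phi(x,y',\xi)$. A ranking of three points suffices to implement it.

**Skewed heavy-tailed noise.** The noise has $\kappa$-th moment at most $\sigma^\kappa$ along each direction, and its shape is unrestricted. The norm of the gradient noise can be of order $\sqrt d\,\sigma$, so for $\varepsilon\ll\sqrt d\,\sigma$ noise may dominate every sample.

### 1.2 Related works

**Comparison-based methods.** Our starting point is [1]. For Lipschitz noise, its Lemma 1 shows that CompSGD reaches a gradient norm of order $\sqrt d\,\sigma$. That paper has two ways of going lower.

The first is majority voting, which needs symmetric unimodal noise. It uses $O(Td(1+d\sigma^2/\varepsilon^2))$ comparisons for a guarantee in expectation, where $T\asymp\Delta(L_0+L_1\varepsilon)/\varepsilon^2$ and $\Delta$ is the initial gap. Its high-probability bound is about $\sqrt d$ times larger. The second way compares sums of order $(\sqrt d\,\sigma/\varepsilon)^{\kappa/(\kappa-1)}$ samples.

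Other works assume that each comparison favors the point with smaller $f$ [2, 3], or that the answers follow a smooth link with a common slope [4]. Without such assumptions the gradient direction may be unidentifiable [4, Proposition 2.4].

**Several comparisons per person.** The closest work is by Ge, Halpern, Kehne and Vorobeychik [5]. For linear utilities, they show that one comparison per voter identifies the odd moments of the population and two identify all moments. We use both observations. Their utility vectors have unit length, so one comparison already gives the mean. In our problem the lengths are unknown, and this causes the difficulty. Pairs and triples are also separated in [6], for identifying correlations in a probit model.

**Robust estimation.** We borrow several ideas from this area: outliers that shift a mean create a large eigenvalue [7, 8], this eigenvalue can be reduced in epochs using sketches [9], and normalized vectors can be balanced by a linear map [10]. We also use a noisy power iteration [11] and a hidden-direction lower bound in the spirit of [12].

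***To our knowledge, no earlier work determines the cost of optimization from comparisons under a moment bound without a symmetry or link assumption.***

### 1.3 Contributions

Put
$$\lambda:=\sqrt d\,(\sigma/\varepsilon)^{\kappa+1}.$$
For $T=O(1)$ and constant confidence, Theorems 1–3 give the following numbers of calls, where $C$ is an absolute constant.

| Accuracy | Pair oracle | Triple oracle |
|---|---|---|
| $\varepsilon\le\sigma/30$ | impossible | impossible |
| $\varepsilon\ge C\sigma$ and $\lambda\ge\log d$ | $e^{\Theta(\lambda)}$ | $\tilde\Theta(d^2\sigma^2/\varepsilon^2)$ |
| $\varepsilon\ge C\sigma$ and $\lambda\le1$ | $\Theta(d+d^2\sigma^2/\varepsilon^2)$ | $\Theta(d+d^2\sigma^2/\varepsilon^2)$ |

For general $T$, the upper bounds are multiplied by $T$ and hold with high probability at a logarithmic extra cost.

**Pairs.** The best accuracy attainable with polynomially many calls is $\sigma d^{1/(2\kappa+2)}$, up to logarithms. This barrier holds for all adaptive randomized algorithms.

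**Triples.** A polynomial-time method reaches the dimension-free floor $\Theta(\sigma)$. Up to logarithms, its high-probability rate equals the in-expectation rate that [1] obtains for symmetric unimodal noise.

**Arbitrary accuracy.** If minibatches can be compared, the necessary and sufficient batch size is $\Theta(1+(\sigma/\varepsilon)^{\kappa/(\kappa-1)})$, with no dependence on $d$.

## 2 High probability bounds for pair and triple oracles under skewed noise

We state the assumptions (§2.1) and reduce optimization to finding a descent direction (§2.2). We then find this direction with pairs (§2.3–2.4) and with triples (§2.5–2.6). Norms are Euclidean or spectral, and all hidden constants are absolute.

### 2.1 Assumptions

**Assumption 1** (Lower bound). *$f(x^1)-\inf f\le\Delta$, where $0<\Delta<\infty$.*

**Assumption 2** ($(L_0,L_1)$-smoothness). *For all $x,y$,*
$$\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f(u)\|\Big)\|x-y\|.$$

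**Assumption 3** (Heavy-tailed Lipschitz noise). *There are $\sigma>0$ and $\kappa\in(1,2]$ such that, for all $x,y$,*
$$\mathbb E|f(x,\xi)-f(y,\xi)-f(x)+f(y)|^\kappa\le\sigma^\kappa\|x-y\|^\kappa.$$

These are the assumptions of [1], with one sample shared by the compared points. We add a condition that makes sample functions locally linear. It sets the distance between compared points and never affects the number of calls.

**Assumption 4** (Local regularity). *The sample functions are differentiable. For each $\alpha\in(0,1)$, a radius $\tau(\alpha)>0$ is known such that, for every $x$, with probability at least $1-\alpha$,*
$$\|\nabla f(y,\xi)-\nabla f(x,\xi)\|\le\alpha\|\nabla f(x,\xi)\|\quad\text{for all }\|y-x\|\le\tau(\alpha).$$

Such radii exist for logistic losses, and for $f(x,\xi)=f(x)+\langle x,\xi\rangle$ with any atomless $\xi$.

### 2.2 Convergence of the backbone method

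At the current point $x$, write $g=\nabla f(x)$, $v=g/\|g\|$ and $G=\nabla f(x,\xi)$. To *probe* a vector $e$ is to compare $x$ with $x+\tau e/\|e\|$. The *ideal answer* is $\operatorname{sign}\langle G,e\rangle$.

A direction procedure returns a unit vector $u$. It is *$\delta'$-correct* if, with ideal answers, $\mathbb P(\langle u,v\rangle\ge1/4)\ge1-\delta'$ whenever $\|g\|\ge\varepsilon$. Given $\delta\in(0,1)$, we use the parameters
$$T=\Big\lceil\frac{64\Delta(L_0+L_1\varepsilon)}{\varepsilon^2}\Big\rceil,\quad\delta'=\frac{\delta}{2T},\quad K=\min\Big\{\frac\varepsilon\sigma,\sqrt d\Big\},\quad p=\Big(\frac{4\sigma}\varepsilon\Big)^\kappa.$$

> **Algorithm 1** (Backbone)
>
> For $k=1,\dots,T$, obtain $u^k$ from a direction procedure at $x^k$ and set $x^{k+1}=x^k-\gamma u^k$, where $\gamma=\varepsilon/(8(L_0+L_1\varepsilon))$.

**Lemma 1** (Backbone convergence). *Under Assumptions 1 and 2, with ideal answers and a $\delta'$-correct procedure, with probability at least $1-\delta/2$,*
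$$\frac1T\sum_{k=1}^T\|\nabla f(x^k)\|\le11\varepsilon.\tag{1}$$
*Under Assumption 4, for Algorithms 2 and 3 below, one can fix $\tau$ in advance so that all answers are ideal with probability at least $1-\delta/2$.*

See Appendix A.2 for the proof. Under (1), a uniformly chosen iterate has gradient norm at most $22\varepsilon$ with probability at least $1/2$.

### 2.3 Pair-CompSGD: one comparison per sample

Let $s_0=K/(64\sqrt d)$ and $D=\lceil20p/s_0\rceil$. On $[-1,1]$, the function
$$q(s)=\int_0^s\frac{\sin^2(D\arcsin t)}{Dt^2}\,dt=\sum_{j\text{ odd}}q_js^j$$
is a polynomial of degree $2D-1$. Let $h_j$ be the orthonormal Hermite polynomials, and let $b_j=\mathbb E[\operatorname{sign}(Z)h_j(Z)]$ for $Z\sim N(0,1)$. Define $w=\sum_{j\text{ odd}}q_jh_j/b_j$. Fix a symmetric $0.1$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le2\cdot21^d$.

> **Algorithm 2** (Direction for Pair-CompSGD)
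>
> 1. Probe independent $z_i\sim N(0,I)$ and record the answers $s_i$. Use $2\lceil4\log(|\mathcal N|/\delta')\rceil+1$ groups of $\lceil800\cdot36^D/s_0^2\rceil$ calls.
> 2. For $a\in\mathcal N$, let $\hat H(a)$ be the median of the group averages of $s_iw(\langle a,z_i\rangle)$.
> 3. Return a unit $u$ such that $\hat H(a)>0$ for all $a\in\mathcal N$ with $\langle a,u\rangle\ge1/2$. If there is none, return any unit vector.

**Theorem 1** (Complexity of Pair-CompSGD). *Let Assumptions 1–4 hold and let $\varepsilon\ge160\sigma$. Algorithms 1 and 2 achieve (1) with probability at least $1-\delta$ using*
$$N=O\Big(T\,e^{O(\lambda)}\Big(1+\frac{d\sigma^2}{\varepsilon^2}\Big)\Big(d+\log\frac T\delta\Big)\Big)$$
*calls to the pair oracle.*

See Appendix A.3 for the proof.

### 2.4 Pair-CompSGD discussion

**Origin of $\lambda$.** Comparisons at $x$ see only $G/\|G\|$. For a typical sample, its component along $v$ can be as small as $\varepsilon/(\sqrt d\,\sigma)$. Assumption 3 permits a minority of mass about $(\sigma/\varepsilon)^\kappa$ whose component is $-1$. The ratio of these two effects is $\lambda$. A bounded polynomial of degree about $\lambda$ amplifies the first effect enough to outweigh the second.

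**Computation.** The net has exponential size. The purpose of Theorem 1 is to show that the exponent in our lower bound is the right one.

### 2.5 Triple-CompSGD: two comparisons per sample

This method learns the covariance $P$ of its probes. For $P\succeq I/d$, define
$$\|G\|_P=(G^\top PG)^{1/2},\qquad\nu_P=G/\|G\|_P,\qquad M(P)=\mathbb E[\nu_P\nu_P^\top],$$
with $\nu_P=0$ if $G=0$. Then $\|\nu_P\|\le\sqrt d$, and $P\preceq P'$ implies $M(P')\preceq M(P)$.

Probes from $N(0,P)$ estimate $\mathbb E\nu_P$. A minority of mass $p$ contributes at most $\sqrt{p\|M(P)\|}$ to this vector. We therefore shrink $\|M(P)\|$ while adding little trace to $P$.

Let $\Theta$ be the random variable with
$$\mathbb P\Big(\Theta=(-1)^j(2j+1)\frac\pi2\Big)=\frac8{\pi^2(2j+1)^2},\qquad j=0,1,\dots$$
Set $c_0=1/4000$ and $C_1=17(64/c_0)^2$, and let $C_2$ be a sufficiently large absolute constant. Given $\Lambda\in[1,d]$, put
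$$J=\lceil\log_2d\rceil+3,\qquad\eta=(2d)^{-C_2},\qquad\ell=\log(1/\eta),\qquad n=\lceil2000\ell\rceil,$$
$$\beta=\frac{C_1}{\Lambda J},\qquad R^2=\frac{32\ell^2}{c_0\beta},\qquad m=\Big\lceil\frac{160R^2d^2}{\Lambda^2}\Big\rceil.$$

> **Mult**$(P,u)$
>
> Draw independent $e,e'\sim N(0,P)$ and $\Theta$. In one triple call, probe $e$ and $e'+\Theta u/R$, obtaining answers $s,s'$. Return the average of $\frac\pi2R\,ss'P^{-1}e$ over $m$ independent repetitions.

> **Halve**$(P_0,\Lambda)$
>
> For $t=1,\dots,J$:
> 1. Generate $n$ fresh independent chains $u_1,\dots,u_t$ by
> $$u_1=\frac{z_1}{\sqrt d},\qquad u_{j+1}=\frac4\Lambda\operatorname{Mult}(P_j,u_j)+\frac{z_{j+1}}{\sqrt d},\qquad z_j\sim N(0,I).$$
> 2. With their endpoints $u_t^{(i)}$, set $P_t=P_{t-1}+\frac\beta n\sum_{i=1}^nu_t^{(i)}u_t^{(i)\top}$.
>
> Return $P_J$.

> **Algorithm 3** (Direction for Triple-CompSGD)
>
> 1. Set $P=I/d$ and $\Lambda=d$. While $\Lambda>68C_1K^2$, set $P\leftarrow\operatorname{Halve}(P,\Lambda)$ and $\Lambda\leftarrow\Lambda/2$.
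> 2. Probe $\lceil40\cdot256^2d^2/K^2\rceil$ independent vectors $e_i\sim N(0,P)$, one per call, with answers $s_i$. Let $\hat V$ be the average of $\sqrt{\pi/2}\,s_iP^{-1}e_i$.
> 3. Run steps 1–2 independently $\lceil200\log(1/\delta')\rceil$ times. Return the normalized average of the vectors $\hat V/\|\hat V\|$. A zero vector is normalized arbitrarily.

**Lemma 2** (Halving Lemma). *Let $G$ have any distribution and let the answers be ideal. Suppose $P_0\succeq I/d$ and $\|M(P_0)\|\le\Lambda$, where $1\le\Lambda\le d$. Then Halve makes $O(d^2\log^6(2d)/\Lambda)$ calls and, with probability at least $1-1/(20d)$,*
$$\|M(P_J)\|\le\Lambda/2,\qquad\operatorname{tr}(P_J-P_0)\le34C_1/\Lambda.$$

**Theorem 2** (Complexity of Triple-CompSGD). *There is an absolute constant $C_0$ with the following property. Under Assumptions 1–4 and $\varepsilon\ge C_0\sigma$, Algorithms 1 and 3 achieve (1) with probability at least $1-\delta$ using*
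$$N=O\Big(T\Big(d+\frac{d^2\sigma^2}{\varepsilon^2}\Big)\log^6(2d)\log\frac{2T}\delta\Big)$$
*calls to the triple oracle.*

See Appendices A.4 and A.5 for the proofs.

### 2.6 Triple-CompSGD discussion

**Technical novelty.** Estimating $M(P)$ by averaging outer products of probes would cost a factor $d^3$, so we use only products $M(P)u$. Two signs estimate such a product cheaply when $\langle\nu_P,u\rangle$ is moderate for nearly all samples. Outliers violate exactly this condition. Halve restores it by adding the covariance of each power iterate to $P$ *before* multiplying that iterate. The matrix then changes at every step, but it only decreases, which is enough for the power iteration to work.

**Computation.** The matrix $P-I/d$ has rank $O(\log^3(2d))$. The memory and the arithmetic per call are therefore $\tilde O(d)$.

**Minibatches.** Suppose each call is answered on the average of $B$ fresh samples, and these averages satisfy Assumption 4. By the von Bahr–Esseen inequality [1, Lemma 4], they satisfy Assumption 3 with level $2\sigma B^{-(\kappa-1)/\kappa}$. Theorem 2 then reaches every $\varepsilon>0$ in $\tilde O(Td^2)$ calls, with
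$$B=\big\lceil(2C_0\sigma/\varepsilon)^{\kappa/(\kappa-1)}\big\rceil.$$
Compared with [1], this uses more calls and removes the factor $d^{\kappa/(2\kappa-2)}$ from the batch size. By Theorem 3(iii), this batch size has the optimal order.

## 3 Lower bounds

Let $\mathcal F$ be the class of problems satisfying Assumptions 1–4 with convex $f$ and
$$x^1=0,\qquad L_1=0,\qquad\Delta=\frac{64\varepsilon^2}{L_0},\qquad\tau(\alpha)=\frac{\alpha^2\min\{\sigma,\varepsilon\}}{4L_0}.$$
An adaptive randomized algorithm with at most $N$ calls *succeeds* if, on every problem in $\mathcal F$, its output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$ with probability greater than $1/4$.

**Theorem 3** (Lower bounds). *Let $d\ge100$.*

*(i) If $\varepsilon\ge\sigma$, success with the pair oracle requires $N\ge\frac1{13}\exp\big(\lambda/(16\cdot48^\kappa)\big)$.*

*(ii) Success with the triple oracle requires $N=\Omega(d+d^2\sigma^2/\varepsilon^2)$, even for Gaussian noise. The second term remains necessary if the three function values are revealed.*

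*(iii) Let $B\ge1$ be an integer. If $\varepsilon\le\sigma/(30B^{(\kappa-1)/\kappa})$, no algorithm succeeds for any $N$, even if each call reveals the entire ordering of $\mathbb R^d$ induced by a sum of at most $B$ fresh samples.*

The proofs are in Appendices A.6 and A.7. Part (i) is the main lower bound. Part (ii) is a standard information argument, and part (iii) quantifies the rescaling obstruction noted in [4].

**Scope.** The lower bounds extend to larger $\Delta$ and to any $L_1$, but they do not include the factor $T$ of the upper bounds. The instance in (i) has a convex objective and some concave samples. We do not treat the independent-noise model of [1]. The absolute constants are large and have not been optimized.

## A Theoretical details and proofs

### A.1 Technical lemmas

A centered variable $X$ has *proxy* $s^2$ if $\mathbb Ee^{tX}\le e^{t^2s^2/2}$ for all $t$. We use the standard consequences
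$$\mathbb P(|X|>t)\le2e^{-t^2/(2s^2)},\quad\mathbb EX^2\le s^2,\quad\mathbb EX^4\le16s^4,\quad\mathbb Ee^{X^2/(4s^2)}\le\sqrt2.\tag{2}$$
For $v$ uniform on the unit sphere, a unit vector $e$ and $t\ge0$, the spherical cap bound is
$$\mathbb P(\langle v,e\rangle\ge t)\le e^{-dt^2/2}.\tag{3}$$
For distinct unit vectors $u,v$ and $a_0=(v-u)/\|v-u\|$,
$$\langle a_0,v\rangle=-\langle a_0,u\rangle=\|v-u\|/2.\tag{4}$$

**Lemma 3** (Margin Lemma). *Let Assumption 3 hold, let the samples be differentiable, and let $\|g\|\ge\varepsilon\ge160\sigma$. Suppose $P\succeq I/d$ and $\operatorname{tr}(P-I/d)\le K^{-2}$. For every unit $a$ with $\langle a,v\rangle\ge1/2$,*
$$\mathbb P(\langle\nu_P,a\rangle<0)\le p,\qquad\mathbb P(\langle\nu_P,a\rangle\ge K/64)\ge1/2.$$

*Proof.* Fatou's lemma applied to difference quotients gives $\mathbb E|\langle G-g,e\rangle|^\kappa\le\sigma^\kappa\|e\|^\kappa$ for every $e$. By Markov's inequality, $\mathbb P(\langle G,a\rangle<\|g\|/4)\le p\le1/40$. This proves the first claim.

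Take $e\sim N(0,P)$ independent of $G$. Since $\operatorname{tr}P\le2$,
$$\mathbb E\|G-g\|_P=\sqrt{\pi/2}\,\mathbb E|\langle G-g,e\rangle|\le\sqrt\pi\,\sigma\le\sqrt\pi\,\|g\|/K.$$
Also $\|g\|_P\le\sqrt2\,\|g\|/K$. Hence $\mathbb E\|G\|_P\le4\|g\|/K$, and $\|G\|_P\le16\|g\|/K$ with probability at least $3/4$. Intersecting this event with $\langle G,a\rangle\ge\|g\|/4$ proves the second claim. ∎

Let $\Gamma(b)=\mathbb E\operatorname{sign}(b+Z)$ for $Z\sim N(0,1)$, so that $\Gamma'(0)=\sqrt{2/\pi}$. The next lemma is an approximate form of Boas's differentiation formula [13]. It is used in both Theorem 2 and Theorem 3(i).

**Lemma 4** (Random differentiation). *For all real $b,y$,*
$$\Big|\tfrac12\mathbb E[\Gamma(b+\Theta y)-\Gamma(b-\Theta y)]-y\Gamma'(b)\Big|\le2|y|e^{-1/(2y^2)},$$
*where the exponential is read as $0$ at $y=0$.*

*Proof.* The function $\operatorname{tri}(t):=\mathbb E\sin(\Theta t)$ is the Fourier series of the triangular wave of period $4$. It equals $t$ on $[-1,1]$, and $|\operatorname{tri}(t)|\le|t|$ everywhere. Moreover,
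$$\Gamma(b)=\frac2\pi\int_0^\infty e^{-\omega^2/2}\frac{\sin\omega b}\omega\,d\omega.$$
Fubini's theorem applies because $\mathbb E\log(1+|\Theta|)<\infty$. The difference in the lemma therefore equals
$$\frac2\pi\int_0^\infty e^{-\omega^2/2}\cos(\omega b)\Big(\frac{\operatorname{tri}(\omega y)}\omega-y\Big)d\omega.$$
The last factor vanishes for $\omega\le1/|y|$ and is at most $2|y|$ in absolute value. To finish, use $\int_a^\infty e^{-\omega^2/2}d\omega\le\sqrt{\pi/2}\,e^{-a^2/2}$. ∎

**Lemma 5** (Products from two signs). *Let $P\succeq I/d$. With ideal answers, $\operatorname{Mult}(P,u)=M(P)u+\rho+\zeta$. Here $\zeta$ is centered, each $\langle\zeta,a\rangle$ has proxy $\pi^2R^2d\|a\|^2/m$, and the bias satisfies*
$$\|\rho\|\le3d\|u\|\;\mathbb E\exp\Big(-\frac{R^2}{2\langle\nu_P,u\rangle^2}\Big).$$

*Proof.* Write $e=P^{1/2}z$ with $z\sim N(0,I)$. Rotational symmetry of $z$ gives
$$\mathbb E[sP^{-1}e\mid G]=\sqrt{2/\pi}\,\nu_P.\tag{5}$$
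Given $G$, the answer $s'$ is independent of $e$ and has mean $\mathbb E\,\Gamma(\Theta y)$, where $y=\langle\nu_P,u\rangle/R$. By Lemma 4 with $b=0$, this mean is within $2|y|e^{-1/(2y^2)}$ of $\sqrt{2/\pi}\,y$. Multiplying by (5) and using $\|\nu_P\|^2\le d$ gives the bias bound.

Let $X$ be the inner product of one summand with $a$. Then $|X|$ is at most the absolute value of a centered Gaussian with variance at most $V=\pi^2R^2d\|a\|^2/4$. For an independent copy $X'$,
$$\mathbb Ee^{t(X-\mathbb EX)}\le\mathbb E\cosh(t(X-X'))\le\mathbb E\cosh(2tX)\le e^{2t^2V}.$$
Averaging $m$ summands gives the stated proxy. ∎

### A.2 Proof of Lemma 1

Assumption 2 implies [14; 1, Lemma 2]
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12(L_0+L_1\|\nabla f(x)\|)e^{L_1\|y-x\|}\|y-x\|^2.$$
For a step of length $\gamma$, the right side is at most $\gamma\max\{\varepsilon,\|g\|\}/8$.

With probability at least $1-\delta/2$, we have $\langle u^k,v\rangle\ge1/4$ at every iterate with $\|g\|\ge\varepsilon$. Each such step decreases $f$ by at least $\gamma\|g\|/8$. Any other step increases $f$ by at most $9\gamma\varepsilon/8$. In both cases,
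$$f(x^{k+1})-f(x^k)\le\tfrac\gamma8\big(10\varepsilon-\|\nabla f(x^k)\|\big).$$
Summing and using $8\Delta/(\gamma T)\le\varepsilon$ gives (1).

For the second claim, consider the ideal run, which has at most $2N$ probes. Each probe can be written as $z/\sqrt d+e_0$, where $z\sim N(0,I)$ is independent of $e_0$, of the current $\xi$ and of the past.

Whatever the answers are, an output of Mult has second moment at most $(\pi Rd/2)^2$. Thus all chain vectors and all matrices $P$ are bounded in probability, uniformly over problems. So there is an $H$, depending only on the algorithm's parameters, such that all probes have norm at most $H$ with probability at least $1-\delta/4$.

Take $\tau=\tau(\alpha)$. On the event in Assumption 4, the mean value theorem shows that a real answer can differ from the ideal one only if $G\ne0$ and $|\langle G,e\rangle|\le\alpha\|G\|\|e\|$. By the Gaussian density bound, this happens together with $\|e\|\le H$ with probability at most $\alpha H\sqrt d$. It suffices to choose $\alpha$ with $2N\alpha(1+H\sqrt d)\le\delta/4$. ∎

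### A.3 Proof of Pair-CompSGD Complexity Theorem 1

**Signal.** The integrand defining $q$ lies between $0$ and $\min\{D,1/(Dt^2)\}$. So $q$ is odd and nondecreasing, and $|q|\le2$ on $[-1,1]$.

For $0\le t\le1/D$ we have $Dt\le D\arcsin t\le\pi/2$, so the integrand is at least $4D/\pi^2\ge0.4D$. Since $Ds_0\le20p+s_0\le1$, it follows that $q(s_0)\ge0.4Ds_0$.

Put $\hat G=\nu_{I/d}/\sqrt d$, which is a unit vector or zero. By Lemma 3, every unit $a$ with $\langle a,v\rangle\ge1/2$ satisfies
$$H(a):=\mathbb E\,q(\langle\hat G,a\rangle)\ge0.2Ds_0-2p\ge s_0/10.\tag{6}$$

**Estimation.** The Hermite identity for correlated Gaussians gives
$$\mathbb E[s_ih_j(\langle a,z_i\rangle)\mid G]=b_j\langle\hat G,a\rangle^j.$$
Hence $s_iw(\langle a,z_i\rangle)$ is unbiased for $H(a)$. For $j=2i+1$,
$$b_j^2=\frac2{\pi j}\binom{2i}i4^{-i}\ge\frac2{\pi j^2}.$$
With the Chebyshev polynomial $\mathsf T_D$, we have $\sin^2(D\arcsin t)=(1-\mathsf T_D(1-2t^2))/2$. The roots of $y\mapsto\mathsf T_D(1-2y)$ are positive, so its coefficients alternate in sign. Their absolute values sum to $\mathsf T_D(3)\le6^D$. Therefore $\sum_j|q_j|\le6^D/(2D)$, and
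$$\mathbb E\,w(Z)^2=\sum_jq_j^2/b_j^2\le2\cdot36^D.$$
By Chebyshev's inequality, a group average has error at least $s_0/10$ with probability at most $1/4$. By Hoeffding's inequality, a union bound and (6), with probability at least $1-\delta'$ we have $\hat H(a)>0$ for all $a\in\mathcal N$ with $\langle a,v\rangle\ge1/2$.

**Selection.** On this event $v$ is feasible in step 3. Suppose a feasible $u$ has $\|u-v\|\ge1.2$. By (4), a net point $a$ within $0.1$ of $a_0$ satisfies $\langle a,v\rangle\ge1/2$ and $\langle-a,u\rangle\ge1/2$. Then $\hat H(a)$ and $\hat H(-a)$ are both positive, although $\hat H$ is odd. So $\|u-v\|<1.2$ and $\langle u,v\rangle>0.28$.

The procedure is thus $\delta'$-correct. The number of calls follows from $D=O(1+\lambda)$ and $s_0^{-2}=O(1+d\sigma^2/\varepsilon^2)$. Lemma 1 completes the proof. ∎

### A.4 Proof of Halving Lemma 2

Write $\nu_t=\nu_{P_t}$, $M_t=M(P_t)$ and $A_t=4M_t/\Lambda$. Then $4I\succeq A_1\succeq\dots\succeq A_J\succeq0$. Define
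$$Q_1=I/d,\qquad Q_{t+1}=A_tQ_tA_t+I/d.$$
The matrix $Q_t$ is determined by $P_0,\dots,P_{t-1}$. It satisfies $Q_t\succeq I/d$ and $1\le\operatorname{tr}Q_t\le16^t/15$.

Below, $G$ is a sample gradient independent of the run. Let $\mathcal E_t$ be the event that
$$\mathbb P_G\big(G^\top(P_t-P_{t-1})G<c_0\beta\,G^\top Q_tG\big)\le\eta\tag{7}$$
and
$$\operatorname{tr}(P_t-P_{t-1})\le17\beta\operatorname{tr}Q_t.\tag{8}$$
In Steps 1–3 we condition on $P_0,\dots,P_{t-1}$, assume $\mathcal E_1,\dots,\mathcal E_{t-1}$, and bound the probability of $\mathcal E_t$.

**Step 1: decomposition of a chain.** By Lemma 5, a fresh chain satisfies $u_j=\bar u_j+r_j$, where
$$\bar u_1=\zeta_1,\quad\bar u_{j+1}=A_j\bar u_j+\zeta_{j+1},\qquad r_1=0,\quad r_{j+1}=A_jr_j+\tfrac4\Lambda\rho_j.$$
Here $\rho_j$ is the bias of Mult, and $\zeta_j$ is $z_j/\sqrt d$ plus the rescaled centered error of Mult (absent for $j=1$).

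Given the past of the chain, $\zeta_j$ is centered with covariance at least $I/d$. By the choice of $m$, each $\langle\zeta_j,a\rangle$ has conditional proxy $2\|a\|^2/d$. The matrices $A_j$, $j<t$, are fixed by the conditioning. Summing these martingale differences shows that, for every fixed $a$ and $j\le t$,
$$\langle\bar u_j,a\rangle\text{ is centered, has proxy }2a^\top Q_ja,\text{ and has variance at least }a^\top Q_ja.\tag{9}$$

**Step 2: the bias is negligible.** Put $Y^2=4\ell/(c_0\beta)$, so that $R^2=8\ell Y^2$. Fix $j<t$. Call $G$ *exceptional* if $\nu_j^\top Q_j\nu_j>Y^2/(4\ell)$ or $|\langle\nu_j,\bar u_j\rangle|>Y$.

By (7) at stage $j$, the first condition has probability at most $\eta$. By (2) and (9), the joint probability of being exceptional, over $G$ and the chain, is then at most $3\eta$. Also $\mathbb E\|\bar u_j\|^2\le16^J$. By Markov's inequality, with probability at least $1-4J\sqrt\eta$ the chain satisfies, for all $j<t$,
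$$\mathbb P_G(G\text{ is exceptional})\le\sqrt\eta,\qquad\|\bar u_j\|\le4^J\eta^{-1/4}.$$
On this event we prove by induction that
$$\|r_j\|\le1/(4\sqrt d)\qquad(j\le t).\tag{10}$$
Suppose (10) holds up to $j$. Since $Q_j\succeq I/d$, a non-exceptional $G$ has $|\langle\nu_j,r_j\rangle|\le(\nu_j^\top Q_j\nu_j)^{1/2}\le Y$. Thus $|\langle\nu_j,u_j\rangle|\le2Y$, and Lemma 5 gives
$$\|\rho_j\|\le3d\|u_j\|(\eta+\sqrt\eta)\le12d\,4^J\eta^{1/4}.$$
The same bound holds at earlier indices. Unrolling the recursion with $\|A_i\|\le4$ and $\Lambda\ge1$ gives $\|r_{j+1}\|\le16d\,16^J\eta^{1/4}$. Since $2^J\le16d$, this is at most $1/(4\sqrt d)$ for large $C_2$.

**Step 3: the endpoints represent $Q_t$.** Fix $G\ne0$ and put $s^2=G^\top Q_tG$. By (2), (9) and the Paley–Zygmund inequality,
$$\mathbb P(|\langle\bar u_t,G\rangle|\ge s/2)\ge\frac9{16\cdot64}>\frac1{114}.$$
By Chernoff's bound, at least $n/228$ of the chains have this property, except with probability $e^{-n/912}\le\eta^2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\eta$ this holds outside a set of $G$ of probability $\eta$.

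If all chains satisfy (10), then $|\langle r_t,G\rangle|\le s/4$ in each of them. Outside that set of $G$ we obtain
$$\frac1n\sum_i\langle u_t^{(i)},G\rangle^2\ge\frac{s^2}{16\cdot228}\ge c_0s^2,$$
which is (7).

For (8), apply (2) to each coordinate of $\bar u_t$, and then Jensen's inequality with weights $(Q_t)_{ii}/\operatorname{tr}Q_t$. This gives $\mathbb E\exp(\|\bar u_t\|^2/(8\operatorname{tr}Q_t))\le\sqrt2$. Hence $\frac1n\sum_i\|\bar u_t^{(i)}\|^2\le8\operatorname{tr}Q_t$, except with probability $(\sqrt2/e)^n\le\eta$. Together with (10) and $\|u_t\|^2\le2\|\bar u_t\|^2+2\|r_t\|^2$, this gives (8).

All the events $\mathcal E_t$ therefore hold except with probability $J(4nJ\sqrt\eta+2\eta)$. For large $C_2$, this is at most $1/(20d)$, and also $16\eta d\le1/4$. Assume these events from now on.

**Step 4: little trace is added.** Put $\bar S=\frac1J\sum_{t=1}^J\operatorname{tr}Q_t\ge1$. By (7),
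$$\operatorname{tr}(Q_tM_t)\le\frac1{c_0\beta}\,\mathbb E_G[\nu_t^\top(P_t-P_{t-1})\nu_t]+\eta d\operatorname{tr}Q_t.$$
For $G\ne0$, the inequality $1-1/y\le\log y$ gives
$$\sum_{t=1}^J\nu_t^\top(P_t-P_{t-1})\nu_t\le\log\frac{\|G\|_{P_J}^2}{\|G\|_{P_0}^2}=\log\big(1+\nu_0^\top(P_J-P_0)\nu_0\big).$$
By Jensen's inequality, $\|M_0\|\le\Lambda$ and (8), the expectation of this sum is at most
$$\log(1+17C_1\bar S)\le\sqrt{17C_1\bar S}.$$
Since $M_t^2\preceq\Lambda M_t$, we also have $\operatorname{tr}Q_{t+1}\le1+\frac{16}\Lambda\operatorname{tr}(Q_tM_t)$. Summing over $t$ yields
$$\bar S\le1+\frac{16}{c_0C_1}\sqrt{17C_1\bar S}+16\eta d\,\bar S\le1+\tfrac14\sqrt{\bar S}+\tfrac14\bar S.$$
Thus $\bar S\le2$. By (8), $\operatorname{tr}(P_J-P_0)\le34\beta J=34C_1/\Lambda$.

**Step 5: the norm is halved.** Let $A\succeq0$, and suppose $y$ has Rayleigh quotient at least $\mu>0$ for $A$. Then $\|Ay\|\ge\mu\|y\|$. By log-convexity of $i\mapsto y^\top A^iy$, the vector $Ay$ also has Rayleigh quotient at least $\mu$ for $A$, and hence for every $A'\succeq A$.

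Start from a top eigenvector of $A_J$ and apply $A_{J-1},\dots,A_1$ in turn. This shows $\|A_1\cdots A_{J-1}\|\ge\|A_J\|^{J-1}$. Since $Q_J\succeq\frac1dA_{J-1}\cdots A_1A_1\cdots A_{J-1}$,
$$\|A_J\|^{2(J-1)}\le d\operatorname{tr}Q_J\le2Jd<4^{J-1}.$$
So $\|A_J\|\le2$, that is, $\|M_J\|\le\Lambda/2$.

The number of calls is at most $nJ^2m=O(d^2\log^6(2d)/\Lambda)$. ∎

### A.5 Proof of Triple-CompSGD Complexity Theorem 2

Consider one run of steps 1–2 with $\|g\|\ge\varepsilon$. Initially $\|M(I/d)\|\le d$. Halve is called at most $d$ times, and the values of $1/\Lambda$ in these calls sum to at most $1/(34C_1K^2)$. By Lemma 2, step 1 costs $O(d^2K^{-2}\log^6(2d))$ calls. With probability at least $19/20$, it ends with
$$\operatorname{tr}(P-I/d)\le K^{-2},\qquad\|M(P)\|\le68C_1K^2.$$
Let $a$ be a unit vector with $\langle a,v\rangle\ge1/2$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb E\langle\nu_P,a\rangle\ge\frac K{128}-\sqrt{p\|M(P)\|}\ge\frac K{256},$$
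provided $C_0$ is large, because $p\le4/C_0$.

By (5), $\hat V$ is unbiased for $\mathbb E\nu_P$. Each of its summands has second moment at most $\frac\pi2\operatorname{tr}P^{-1}\le2d^2$. Hence $\|\hat V-\mathbb E\nu_P\|<K/256$ with probability at least $19/20$. In that case $\langle\hat V,a\rangle>0$ for all such $a$. By (4), $u=\hat V/\|\hat V\|$ then satisfies $\|u-v\|<1$, so $\langle u,v\rangle>1/2$.

Each run is thus good with probability at least $0.9$. By Hoeffding's inequality, at least $85\%$ of the runs are good with probability at least $1-\delta'$. The average over all runs then has norm at most $1$, and its inner product with $v$ is at least $0.85/2-0.15>1/4$.

The procedure is $\delta'$-correct, and $d^2/K^2\le d+d^2\sigma^2/\varepsilon^2$. Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 3(i)

**The population.** Put
$$p_0=\Big(\frac\sigma{48\varepsilon}\Big)^\kappa,\qquad\lambda_0=\frac{\sqrt d\,p_0\sigma}{8\varepsilon}=\frac\lambda{8\cdot48^\kappa},\qquad\psi_r(x)=\sqrt{r^2+\|x\|^2},$$
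and take $r=4\varepsilon/L_0$. The function $\psi_r$ is convex, $1$-Lipschitz and $1/r$-smooth. For a hidden unit vector $v$, let
$$f(x,\xi)=W\Big(4\varepsilon\psi_r(x)-\big\langle2\varepsilon Av+\tfrac\sigma4Z,\,x\big\rangle\Big),$$
where $Z\sim N(0,I)$ is independent of the scalars $(W,A)$.

With probability $1-p_0$, set $W=A=1$. Otherwise the sample belongs to the *minority*. In that case draw independently a uniform sign $S$, a uniform $U\in[0,1]$ and $\Theta$, and set
$$A=U-S\Theta\,\frac{1-p_0}{p_0},\qquad W=\frac S{1+|A|}.$$

**The problem belongs to $\mathcal F$.** We always have $|W|\le1$ and $|WA|\le1$. So
$$f(x)=4\varepsilon a_1\psi_r(x)-2\varepsilon a_2\langle v,x\rangle,\qquad a_1,a_2\in[1-2p_0,1]\subset[0.95,1].$$
This function is convex, $L_0$-smooth and nonnegative, and $f(0)\le16\varepsilon^2/L_0$.

Subtract $4\varepsilon\psi_r(x)-2\varepsilon\langle v,x\rangle$ from $f(x,\xi)$. What remains is $-\frac\sigma4W\langle Z,x\rangle$ plus a $12\varepsilon$-Lipschitz function that vanishes outside the minority. Its increments have $L^\kappa$ norm at most
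$$\big(\tfrac\sigma4+12\varepsilon p_0^{1/\kappa}\big)\|x-y\|=\tfrac\sigma2\|x-y\|.$$
Centering at most doubles this, which proves Assumption 3.

The map $x\mapsto\nabla f(x,\xi)/W$ is $L_0$-Lipschitz. By the Gaussian density bound for one coordinate, its norm at a given point is at least $\alpha\sigma/4$ with probability at least $1-\alpha$. This proves Assumption 4 with the required radius.

**A stationary point reveals $v$.** The gradient is $cx-2\varepsilon a_2v$ with $c\ge0$. If $\langle x,v\rangle\le\|x\|/2$, its norm is at least $\sqrt3\,a_2\varepsilon>\varepsilon$. So success requires
$$\langle\hat x,v\rangle>\|\hat x\|/2.\tag{11}$$

**A single comparison hides $v$.** For a query $x\ne y$, put
$$t=\frac{\langle v,y-x\rangle}{\|y-x\|},\quad h=\frac{8\varepsilon t}\sigma,\quad h'=\frac{1-p_0}{p_0}h,\quad b=\frac{16\varepsilon(\psi_r(y)-\psi_r(x))}{\sigma\|y-x\|}.$$
The answer is almost surely $\pm1$, and its mean is
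$$(1-p_0)\Gamma(b-h)+p_0\,\mathbb E\big[S\,\Gamma(b-hU+S\Theta h')\big].$$
By Lemma 4, the last expectation is within $2|h'|e^{-1/(2h'^2)}$ of
$$h'\,\mathbb E\,\Gamma'(b-hU)=\frac{1-p_0}{p_0}\big(\Gamma(b)-\Gamma(b-h)\big).$$
The terms $\Gamma(b-h)$ cancel. The mean answer is therefore within $2|h'|e^{-1/(2h'^2)}$ of $(1-p_0)\Gamma(b)$, which does not depend on $v$.

**Coupling.** We may assume $\lambda_0\ge1$, since otherwise the claim follows from $N\ge1$, which part (ii) guarantees. Draw $v$ uniformly. Run the algorithm against a *null oracle* that returns a sign with mean $(1-p_0)\Gamma(b)$, or $0$ if $x=y$. The queries and the output of this run are independent of $v$.

By (3), each query has $t^2\le\lambda_0/d$ except with probability $2e^{-\lambda_0/2}$. In that case
$$|h'|\le|t|\sqrt d/\lambda_0\le\lambda_0^{-1/2},$$
so the true and null answers can be coupled to differ with probability at most $e^{-\lambda_0/2}$. The two runs thus agree except with probability $3Ne^{-\lambda_0/2}$.

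By (3) again, the null run satisfies (11) with probability at most $e^{-d/8}$. Success therefore forces
$$\tfrac14<3Ne^{-\lambda_0/2}+e^{-d/8},$$
and so $N\ge e^{\lambda_0/2}/13$. ∎

### A.7 Proof of Theorem 3(ii) and (iii)

**Part (ii).** Draw $\theta\sim N(0,I/d)$ once, take $r=8\varepsilon/L_0$, and let
$$f(x,\xi)=8\varepsilon\psi_r(x)-\langle4\varepsilon\theta+\sigma Z,x\rangle,\qquad Z\sim N(0,I).$$
By Chebyshev's inequality, $\|\theta\|\in[1/2,3/2]$ with probability at least $0.96$. In that case, as in A.6, the problem belongs to $\mathcal F$, and success requires (11) with $v=\theta/\|\theta\|$.

So (11) has probability at least $0.24$. If $\hat x$ and $\theta$ were independent, its probability would be at most $e^{-d/8}$. By Fano's inequality, the mutual information $\mathcal I$ between $\theta$ and the transcript satisfies
$$\mathcal I\ge0.24\,d/8-\log2\ge d/50.$$
With comparisons, $\mathcal I\le N\log9$, which gives $N=\Omega(d)$.

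Now let $\Pi_i$ be the projection onto the span of the three points in call $i$, and reveal $\Pi_i(4\varepsilon\theta+\sigma Z_i)$. This determines the three function values. Even for adaptive queries, the posterior of $\theta$ is Gaussian with precision $dI+(4\varepsilon/\sigma)^2\sum_i\Pi_i$. Hence
$$\mathcal I\le\frac12\mathbb E\log\det\Big(I+\frac{16\varepsilon^2}{d\sigma^2}\sum_i\Pi_i\Big)\le\frac{24\varepsilon^2N}{d\sigma^2},$$
and $N\ge d^2\sigma^2/(1200\varepsilon^2)$.

**Part (iii).** Take $r=2\varepsilon/L_0$. For $j\in\{\pm1,\pm3\}$, let
$$f_j(x)=2\varepsilon\sqrt{r^2+(x_1-jr)^2}.$$
These functions are convex and $L_0$-smooth, with $0\le f_j$ and $f_j(0)\le13\varepsilon^2/L_0$. Their sets of $\varepsilon$-stationary points are the disjoint slabs $|x_1-jr|\le r/\sqrt3$.

With $\chi\sim\operatorname{Bernoulli}(1/(4B))$, define the unbiased samples
$$f_j(x,\xi)=-8\varepsilon x_1+4B\chi\,\big(f_j(x)+8\varepsilon x_1\big).$$
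The slope of $f_j(x)+8\varepsilon x_1$ lies in $[6\varepsilon,10\varepsilon]$, and the noise is this function multiplied by $4B\chi-1$. Since $\mathbb E|4B\chi-1|^\kappa\le2(4B)^{\kappa-1}$, Assumption 3 holds with level $30\varepsilon B^{(\kappa-1)/\kappa}\le\sigma$.

A sample is linear if $\chi=0$. If $\chi=1$, its slope is at least $16B\varepsilon$ and is $4BL_0$-Lipschitz. So Assumption 4 holds as well.

A sum of at most $B$ samples depends only on $x_1$. It is strictly increasing if some $\chi$ equals $1$, and strictly decreasing otherwise. The law of the revealed orderings, and hence of the output, is the same for all four values of $j$. One of the four slabs therefore receives probability at most $1/4$. ∎

## References

[1] *CompSGD: Robust Comparison-Based Approach for Zeroth-Order Optimization under $(L_0,L_1)$-Smoothness and Heavy-Tailed Noise.* Manuscript.

[2] K. Jamieson, R. Nowak, B. Recht. Query complexity of derivative-free optimization. NeurIPS, 2012.

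[3] A. Saha, T. Koren, Y. Mansour. Dueling convex optimization. ICML, 2021.

[4] Q. Chen, K. Scheinberg, Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.

[5] L. Ge, D. Halpern, G. Kehne, Y. Vorobeychik. Linear social choice with few queries: a moment-based approach. arXiv:2603.19510, 2026.

[6] Y. Cherapanamjeri, C. Daskalakis, G. Farina, S. Mohammadpour. Learning correlated reward models: statistical barriers and opportunities. arXiv:2510.15839, 2025.

[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[8] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.

[9] Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.

[10] D. Tyler. A distribution-free M-estimator of multivariate scatter. Annals of Statistics, 1987.

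[11] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.

[12] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[13] R. P. Boas. The derivative of a trigonometric integral. Journal of the London Mathematical Society, 1937.

[14] E. Gorbunov et al. Methods for convex $(L_0,L_1)$-smooth optimization: clipping, acceleration, and adaptivity. 2024.
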